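# Sparse Principal Component Analysis in Frequency Domain with Nearly Linear Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The model-free theory of sparse principal component analysis in frequency domain describes dependence only through strong mixing. It requires a sample size $T$ that is a power of the sparsity $s$, namely $T\gtrsim(s\log d)^3$ for geometrically mixing sub-Gaussian series in dimension $d$. We ask whether dependence really changes the exponent of $s$, and show that it does not. For all stretched exponential mixing rates and tails, the spectral density estimator attains its known rate in the sparse operator norm once $T\ge s\cdot\mathrm{polylog}(dT)$. The main tool is a restricted isometry inequality that holds for every bounded adapted sequence of vectors. It also determines, up to logarithms, the worst-case error of the estimator for series whose conditional second moments forget the past slowly. As an application, we estimate the principal subspaces at all frequencies with a sample size nearly linear in $s$.

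## 1 Introduction

Dynamic principal component analysis compresses a $d$-dimensional stationary time series into $q$ series by filtering along the leading eigenvectors of its spectral density matrix (Brillinger, 1969). When $d$ exceeds the sample size $T$, one assumes that these eigenvectors involve only $s$ coordinates. The analysis is then governed by the sparse operator norm, which measures the error of the spectral density estimator on its worst $s\times s$ principal submatrix. For independent sub-Gaussian data, the sample covariance matrix is accurate in this norm as soon as $T\gg s\log d$.

Lu et al. (2016) bound this error without a model for the dynamics. They assume $\alpha$-mixing coefficients of order $\exp(-cu^{\gamma_1})$ and tails of order $\exp(-cx^{\gamma_2})$. For an estimator with $M$ lags, their Theorem 3.3 requires
$$T\ge M(s\log d)^{2/\gamma-1},\qquad 1/\gamma=1/\gamma_1+2/\gamma_2. \tag{1.1}$$
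Under geometric mixing the exponent is 3 for sub-Gaussian tails and 5 for sub-exponential tails. Namdari et al. (2024) build on the same argument. This raises a question: if we know only that a series is strongly mixing, can the estimator need polynomially more observations than it does for independent data?

Earlier work offers three approaches, and none settles the question. The first uses a model. Concentration bounds of this kind are available for Gaussian series (Basu and Michailidis, 2015), linear processes (Halder and Michailidis, 2022) and certain conditionally sub-Gaussian designs (Banerjee et al., 2019).

The second uses coupling. Under $\beta$-mixing, the lemma of Berbee (1979) reduces the problem to independent vectors, where the results of Rudelson and Vershynin (2008) and Rudelson and Zhou (2013) apply. In high dimension, $\alpha$-mixing provides no such coupling (Remark 3.2). Wong et al. (2020) treat $\alpha$-mixing only for Gaussian series, and their restricted eigenvalue bound for heavy-tailed $\beta$-mixing series needs $T\gtrsim(s\log d)^{1/\gamma}$.

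The third uses a union bound. Taken over entries, as in Adamek et al. (2023), it needs $T\gtrsim s^2$. Taken over directions, it needs $T\gtrsim s^2$ even for geometric mixing and Gaussian marginals (Remark 3.1). When $\gamma_1\ge1$, the inequality of Merlevède et al. (2009) controls truncated quadratic forms at nearly linear sample size, but it does not control the large values that truncation removes.

We make three contributions. First, we show that (1.1) can be replaced by $T\gtrsim Ms\,(\log dT)^{6+4/\gamma}$ for all $\gamma_1,\gamma_2>0$, with no loss in the rate. The same improvement carries over to the principal subspaces. Second, we prove a restricted isometry inequality for arbitrary bounded adapted sequences. It needs no independence and no condition on the conditional laws, and it has the same number of logarithmic factors as the bound of Haviv and Regev (2016) for independent rows. To our knowledge, the previous guarantee in this generality was the entrywise one, which is quadratic in $s$. Third, we find the cost of slower forgetting. If $g$ is the lag at which the conditional second moments of the entries are within $2s/d^2$ of their means, then the worst-case error is $\sqrt{sg/T}$ up to logarithms.

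Several ideas in the proofs come from earlier work. Sequential symmetrization and sequential covers are due to Rakhlin et al. (2015). Building covers from the mistakes of an online learner goes back to Zhang (2002) and Ben-David et al. (2009), and our learner is that of Kivinen and Warmuth (1997). Stopping a chain at a relative accuracy follows Haviv and Regev (2016). Separating moderate from large values is standard for independent vectors (Adamczak et al., 2010), and our martingale approximation is that of McLeish (1975).

### 1.1 Notation

We write $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms, and $A^\dagger$ for the conjugate transpose. The sparse operator norm is $\|A\|_{{\rm op},s}=\max_{|J|\le s}\|A_{JJ}\|_2$. A frame is a $d\times q$ matrix with orthonormal columns. It is $s$-sparse if it has at most $s$ nonzero rows. We take $d,T\ge3$ and put $\ell=\log(dT)$. The constants $c,C$ may change from line to line and depend only on the constants in the assumptions in force.

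### 1.2 Organization

Section 2 gives the background. Section 3 states the results on the spectral density estimator and the restricted isometry inequality. Section 4 applies them to principal subspaces. All proofs are in the Appendix.

## 2 Background

Let $\{X_t\}_{t\in\mathbb Z}$ be a strictly stationary, mean-zero series in $\mathbb R^d$. The bounds of Section 3 extend to complex series by stacking real and imaginary parts. Put $R_h=\mathbb E[X_hX_0^\top]$ and
$$S(\omega)=\sum_{h\in\mathbb Z}R_he^{-i2\pi\omega h},\qquad \omega\in[0,1).$$
Given frames $U(\omega)$, compressing with the transfer function $U^\dagger$ and reconstructing with $U$ has mean squared error
$$\mathcal L(U)=\int_0^1{\rm tr}\{(I-U(\omega)U(\omega)^\dagger)S(\omega)\}\,d\omega .$$
The optimal error $\mathcal L^*$ is attained when $UU^\dagger$ is the projection $\Pi(\omega)$ onto the $q$ leading eigenvectors of $S(\omega)$ (Brillinger, 1969).

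Let $\mathcal F_t=\sigma(X_u:u\le t)$. The mixing coefficient $\alpha(u)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\mathcal F_0$ and $B\in\sigma(X_t:t\ge u)$. We use it only through the inequality of Davydov (1968). If $\xi$ and $\xi'$ are measurable with respect to these two $\sigma$-algebras and $1/p+1/p'=1/2$, then
$$|{\rm Cov}(\xi,\xi')|\le12\,\alpha(u)^{1/2}\|\xi\|_{L^p}\|\xi'\|_{L^{p'}}. \tag{2.1}$$

## 3 Spectral Density Matrix Estimation

We observe $X_0,\dots,X_T$ and study the estimator of Lu et al. (2016). With $n_h=\lfloor(T+1)/(h+1)\rfloor$ and $\widehat R_{-h}=\widehat R_h^\top$, it is
$$\widehat R_h=\frac1{n_h}\sum_{k=1}^{n_h}X_{k(h+1)-1}X_{(k-1)(h+1)}^\top,\qquad \widehat S_M(\omega)=\sum_{|h|\le M}\widehat R_he^{-i2\pi\omega h}.$$

### 3.1 Strongly Mixing Series

**Assumption 1.** For some $c_1,\gamma_1>0$, we have $\alpha(u)\le\exp(-c_1u^{\gamma_1})$ for all $u\ge1$.

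**Assumption 2.** For some $c_2,\gamma_2>0$, we have $\mathbb P(|v^\top X_0|\ge x)\le2\exp(-c_2x^{\gamma_2})$ for all unit vectors $v$ and all $x\ge0$.

Define $\gamma$ as in (1.1). Unlike Lu et al. (2016), we do not require $\gamma_1\ge1$ or $\gamma<1$.

**Theorem 3.1.** Suppose Assumptions 1 and 2 hold. Let $1\le s\le d$, $M\ge1$ and $T\ge CMs\,\ell^{6+4/\gamma}$. Then, with probability at least $1-C/T$,
$$\sup_\omega\|\widehat S_M(\omega)-S(\omega)\|_{{\rm op},s}\le Ce^{-cM^{\gamma_1}}+CM^{3/2}\sqrt{\frac{s\log(ed/s)+\log T}{T}}.$$

For $T\le d$, this rate is at least as good as the one known under (1.1). The additional logarithms appear only in the condition on $T$.

**Remark 3.1.** A sharper tail bound for a fixed direction cannot give this result. Consider the chain that at each step keeps its value or is redrawn from $N(0,I_d)$, with equal probabilities. It satisfies the assumptions with $\gamma_1=1$ and $\gamma_2=2$. Fix a unit vector $v$. With probability at least $e^{-C\sqrt T}$, we have $(v^\top X_0)^2\ge3\sqrt T$ and the chain stays still for $\lceil\sqrt T\rceil$ steps, so that $v^\top\widehat R_0v\ge2$. A union bound over $e^{cs}$ directions therefore needs $T\gtrsim s^2$.

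**Remark 3.2.** The assumptions do not allow an observation to be replaced by an independent copy. Let $d=4m$ and identify $\{\pm1\}^m$ with the field of order $2^m$. For independent uniform elements $A_t,B_t,C_t$ of the field, put
$$X_t=(A_t,\;B_t,\;C_t,\;A_{t-m}C_t+B_{t-m}).$$
Each $X_t$ is uniform on the cube. A random line and a random point on it have maximal correlation at most $2^{-m/2}$, by pairwise independence. Maximal correlation tensorizes (Witsenhausen, 1975) and the series is $m$-dependent, so $\alpha(u)\le2^{-u/2}$. Yet for every $u\le d/4$, the past $\mathcal F_0$ confines $X_u$ to a fraction $2^{-d/4}$ of the cube.

### 3.2 Restricted Isometry for Adapted Sequences

After a logarithmic lag, strong mixing does control the conditional moments of low degree, because there are only polynomially many of them. The next theorem shows that this information suffices.

**Theorem 3.2.** Let $n\ge2$, and let $Z_1,\dots,Z_n\in[-1,1]^d$ be adapted to a filtration $(\mathcal G_t)_{0\le t\le n}$. Let $\varphi:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\varphi(0)=0$, and put
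$$Q(v)=\sum_{t=1}^n\varphi(v^\top Z_t)^2,\qquad \overline Q(v)=\sum_{t=1}^n\mathbb E[\varphi(v^\top Z_t)^2\mid\mathcal G_{t-1}].$$
There is a universal constant $C$ such that, for $0<\varepsilon\le1$ and $x\ge0$, with probability at least $1-2e^{-x}$,
$$|Q(v)-\overline Q(v)|\le\varepsilon\,\overline Q(v)+\frac{C\log(e/\varepsilon)}{\varepsilon}\big\{\log d\,(\log n)^2+x\big\}\quad\text{for all }\|v\|_1\le1.$$

**Remark 3.3.** Take $\varphi(y)=y$ and suppose that the conditional second moment matrices equal the identity. An $s$-sparse unit vector has $\|v\|_1^2\le s$. For fixed $\varepsilon$, the restricted isometry property of order $s$ therefore holds once $n\gtrsim s\log d\,(\log n)^2$, however the law of each row depends on the earlier rows.

### 3.3 Slower Forgetting

Theorem 3.2 suggests measuring dependence by conditional second moments alone. Define
$$\psi(u)=\max_{i,j}\ \sup_{t,t'\ge u}\ \mathbb E\big|\mathbb E[X_{t,i}X_{t',j}\mid\mathcal F_0]-\mathbb E[X_{t,i}X_{t',j}]\big|.$$
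If the entries are bounded by one, then $\psi(u)\le4\alpha(u)$. Let $\bar\psi$ be a positive sequence such that $u\bar\psi(u)$ is nonincreasing. Let $\mathcal W(\bar\psi)$ be the class of stationary mean-zero series with $\|X_t\|_\infty\le1$, $\|R_0\|_2\le1$ and $\psi\le\bar\psi$.

**Theorem 3.3.** Let $2\le s\le d$ and $M\ge1$, and put
$$g=\min\{u\ge1:\bar\psi(u)\le2s/d^2\},\qquad L=\log d\,(\log T)^3.$$
There are universal constants $c,C$ such that, whenever $T\ge CMsgL$,
$$c\sqrt{\frac{sg}T}\ \le\ \sup_{\mathcal W(\bar\psi)}\mathbb E\sup_\omega\|\widehat S_M(\omega)-\mathbb E\widehat S_M(\omega)\|_{{\rm op},s}\ \le\ CM^{3/2}\sqrt{\frac{sgL}T}.$$
The lower bound is attained by a white noise whose marginal law is uniform on $\{\pm1\}^d$.

**Remark 3.4.** With a logarithmic number of lags, the two bounds agree up to logarithms. For $\bar\psi(u)=u^{-a}$ with $a\ge1$, the sparsity is effectively replaced by $sg\asymp s^{1-1/a}d^{2/a}$. We do not claim that this is sharp on the smaller class defined by $\alpha(u)\lesssim u^{-a}$.

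## 4 Dynamic Component Analysis

### 4.1 The Chained Iteration

We use a variant of the chained algorithm of Lu et al. (2016), which builds on Yuan and Zhang (2013) and Wang et al. (2014). One *step at frequency $\omega$* maps a frame $U$ to a new frame. It computes $\widehat S_M(\omega)U$, keeps the $k$ rows of largest norm, sets the others to zero, and orthonormalizes the columns.

**Algorithm 1.** The input is a starting frame and a constant $C_1$. Set $M=\lceil C_1(\log T)^{1/\gamma_1}\rceil$, $k=\min(\lceil C_1s\rceil,d)$ and $N=\lceil\sqrt T\rceil$.

1. Apply $\lceil C_1\log T\rceil$ steps at frequency $0$, and call the result $\widehat U(0)$.
2. For $j=1,\dots,N-1$, obtain $\widehat U(j/N)$ from $\widehat U((j-1)/N)$ by one step at frequency $j/N$.
3. Put $\widehat U(\omega)=\widehat U(\lfloor N\omega\rfloor/N)$.

### 4.2 Theoretical Results

**Assumption 3.** For every $\omega$, the projection $\Pi(\omega)$ has at most $s$ nonzero rows, and $\lambda_q(S(\omega))-\lambda_{q+1}(S(\omega))\ge\delta>0$.

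**Theorem 4.1.** Under Assumptions 1–3 there are constants $C_1,C,\theta_0>0$ such that, if $T\ge Cqs\,\ell^{6+5/\gamma}$, the following hold with probability at least $1-C/T$.

(i) Every maximizer $U$ of ${\rm tr}(U^\dagger\widehat S_M(0)U)$ over $s$-sparse frames satisfies $\|UU^\dagger-\Pi(0)\|_{\rm F}\le\theta_0$.

(ii) From every $k$-sparse starting frame that satisfies this inequality, Algorithm 1 gives
$$\sup_\omega\|\widehat U(\omega)\widehat U(\omega)^\dagger-\Pi(\omega)\|_{\rm F}^2+\big\{\mathcal L(\widehat U)-\mathcal L^*\big\}\le C(\log T)^{3/\gamma_1}\frac{qs\,\ell}T.$$

Up to logarithms, $qs/T$ is the minimax rate for independent Gaussian data (Vu and Lei, 2013). Algorithm 1 runs in polynomial time, but the start in (i) is an exhaustive search. For $T\ll s^2$, the planted clique conjecture indicates a computational obstacle already for independent data (Berthet and Rigollet, 2013). The error $\mathcal L(\widehat U)$ refers to untruncated filters.

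## A Proof of Theorem 3.2

For independent vectors, one conditions on the sample and covers the $\ell_1$ ball on it. Here the later vectors depend on the earlier symmetrizing signs, so the approximations must not look ahead. A *rule* is a sequence of fixed functions $p_i=p_i(z_1,\dots,z_i)$, $1\le i\le m$.

**Lemma A.1.** For $0<u\le1$, there is a family of at most $(2m+1)^{2u^{-2}\log(2d)}$ rules with the following property. For all $\|v\|_1\le1$ and all $z_1,\dots,z_m\in[-1,1]^d$, some rule in the family satisfies $|p_i-v^\top z_i|\le u$ for every $i$.

*Proof.* Put $\bar z=(z,-z)$ and $R=\lfloor2u^{-2}\log(2d)\rfloor$. For $r\in\mathbb Z^m$ with $\|r\|_1\le R$, let $w_i$ be the probability vector proportional to the coordinatewise exponential of $u\sum_{l\le i}r_l\bar z_l$. Set $p_i=w_i^\top\bar z_i$. There are at most $(2m+1)^R$ such rules.

Given $v$, choose a probability vector $\pi$ with $\pi^\top\bar z=v^\top z$ for all $z$. Start with $r=0$ and visit $i=1,\dots,m$ in order. While the current weights $w$ satisfy $|(\pi-w)^\top\bar z_i|>u$, add $\sigma={\rm sign}((\pi-w)^\top\bar z_i)$ to $r_i$. By Hoeffding's lemma, each update changes the relative entropy ${\rm KL}(\pi\|w)$ by
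$$-\sigma u\,\pi^\top\bar z_i+\log\sum_jw_je^{\sigma u\bar z_{i,j}}\le-u|(\pi-w)^\top\bar z_i|+\frac{u^2}2<-\frac{u^2}2.$$
The relative entropy is nonnegative and is initially at most $\log(2d)$, so there are at most $R$ updates. Changing $r_i$ does not affect the earlier predictions. The final $r$ therefore has the required property. □

*Proof of Theorem 3.2.* Put $C_0=18+36^2$ and
$$W=\sup_{\|v\|_1\le1}\big\{|Q(v)-\overline Q(v)|-C_0\varepsilon(Q(v)+\overline Q(v))\big\}.$$

**Step 1: symmetrization.** Using fresh independent randomness for each $t$, draw $Z_t'$ from the conditional law of $Z_t$ given $\mathcal G_{t-1}$. Let $(z_{2t-1},z_{2t})$ be the pair $(Z_t,Z'_t)$ in a uniformly random order. Put $\sigma_i=1$ at the position of $Z_t$ and $\sigma_i=-1$ at the position of $Z_t'$.

Given $\mathcal G_{t-1}$ and the auxiliary randomness used before time $t$, the vectors $Z_t$ and $Z_t'$ are independent and identically distributed. Hence $\sigma_{2t-1}=-\sigma_{2t}$ is a fair sign, independent of this information and of $(z_{2t-1},z_{2t})$. Since $\cosh(a-b)\le e^{a^2+b^2}$, every bounded rule $(h_i)$ satisfies
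$$\mathbb E\exp\Big(\sum_{i=1}^{2n}\sigma_ih_i-\sum_{i=1}^{2n}h_i^2\Big)\le1. \tag{A.1}$$

Write $y_i=\varphi(v^\top z_i)\in[-1,1]$ and
$$W'=\sup_{\|v\|_1\le1}\Big\{\Big|\sum_i\sigma_iy_i^2\Big|-C_0\varepsilon\sum_iy_i^2\Big\}.$$
The conditional mean of $\sum_t\varphi(v^\top Z'_t)^2$ given $\mathcal G_n$ is $\overline Q(v)$. By convexity, $W\le\mathbb E[W'\mid\mathcal G_n]$.

**Step 2: chaining.** Let $u_k=2^{-k}$ and $K=\lceil\log_2n\rceil$. For each $1\le k\le K$, take a rule $(p_{k,i})_i$ from the family of Lemma A.1 with $m=2n$ and accuracy $u_k$. Define $a_{0,i}=0$ and
$$a_{k,i}=\varphi(p_{k,i})\,\mathbf 1\{|\varphi(p_{k,i})|>2u_k\},$$
$$h_{k,i}=(a_{k,i}^2-a_{k-1,i}^2)\,\mathbf 1\{|a_{j,i}|\le u_j/\varepsilon\text{ for all }j<k\}.$$
Then $(h_{k,i})_i$ is a rule determined by the choices at levels $1,\dots,k$. It ranges over a fixed family of at most $e^{b_k}$ rules, where $b_k=C4^k\log d\log n$.

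Now fix $v$ and the realization, and choose at each level a rule that is accurate for them. We drop the index $i$. For $0\le k\le K$,
$$|a_k-y|\le3u_k,\qquad|a_k|\le2|y|,\qquad a_k=0\ \text{ if }|y|\le u_k. \tag{A.2}$$
Let $\tau$ be the first $k$ with $|a_k|>u_k/\varepsilon$, or $K$ if there is none. Then $\sum_kh_k=a_\tau^2$, and $|y^2-a_\tau^2|\le9u_\tau|y|$. In the first case $u_\tau<2\varepsilon|y|$, and in the second $u_\tau\le1/n$. Thus
$$\Big|y^2-\sum_kh_k\Big|\le18\varepsilon y^2+9/n. \tag{A.3}$$

By (A.2), $|h_k|\le36u_k|y|$. Moreover, $h_k\ne0$ forces $u_k<|y|\le|a_{k-1}|+6u_k\le8u_k/\varepsilon$. This holds for at most $m_\varepsilon=4+\log_2(1/\varepsilon)$ values of $k$. Therefore
$$\sum_ku_k^{-2}h_k^2\le36^2m_\varepsilon y^2. \tag{A.4}$$

**Step 3: union bound.** Put $\lambda=\varepsilon/m_\varepsilon$. Apply (A.1) and Markov's inequality to the rules $\pm\lambda u_k^{-2}h_{k,i}$. With probability at least $1-2e^{-x}$, for all $k$ and all rules in the $k$-th family,
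$$\Big|\sum_i\sigma_ih_{k,i}\Big|\le\frac\lambda{u_k^2}\sum_ih_{k,i}^2+\frac{u_k^2}\lambda(b_k+k+x).$$
Sum over $k$ and use (A.3) and (A.4). This gives $\lambda W'\le H+x/3$, where $H=C\log d\,(\log n)^2$.

Integrating the tail yields $\mathbb Ee^{\lambda W'}\le2e^H$. By Step 1 and Jensen's inequality, $\mathbb Ee^{\lambda W}\le2e^H$ as well. Hence $\mathbb P(\lambda W>H+x)\le2e^{-x}$. To finish, replace $\varepsilon$ by $\varepsilon/(4C_0)$ and use $Q+\overline Q\le2\overline Q+|Q-\overline Q|$. □

## B Proof of Theorem 3.1

Fix $0\le h\le M$ and put $n=n_h\ge T/(4M)$. Define
$$Y_t=(X_{(t-1)(h+1)},X_{t(h+1)-1})\in\mathbb R^{2d},\qquad\mathcal G_t=\mathcal F_{t(h+1)-1}.$$
The series $(Y_t)$ is stationary and adapted. The original time lag between $\mathcal G_{t-u}$ and $Y_t$ is $(u-1)(h+1)+1\ge u$. Let $\Sigma=\mathbb E[Y_1Y_1^\top]$ and $\widehat\Sigma=n^{-1}\sum_{t=1}^nY_tY_t^\top$. Since $\widehat R_h-R_h$ is a block of $\widehat\Sigma-\Sigma$,
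$$\|\widehat R_h-R_h\|_{{\rm op},s}\le\|\widehat\Sigma-\Sigma\|_{{\rm op},2s}. \tag{B.1}$$

For a large constant $C_2$, set
$$\kappa=s\log(ed/s)+\log T,\qquad\lambda=\sqrt{\kappa/n},\qquad g=\lceil C_2\ell^{1/\gamma_1}\rceil,\qquad b=C_2\ell^{1/\gamma_2}.$$
We have $s\le\kappa\le2s\ell$ and $gb^2\le C\ell^{1/\gamma}$. The condition on $T$ therefore ensures that
$$\lambda g^2\le c_0,\qquad gsb^2\ell^3\le\lambda n, \tag{B.2}$$
where $c_0$ is as small as we wish. We show that the right side of (B.1) is at most $C\lambda$ with probability at least $1-CT^{-2}$.

For a unit vector $v$, write $y_t=v^\top Y_t$. Split $\{1,\dots,n\}$ into consecutive blocks $I_1,I_2,\dots$ of length $g$, the last possibly shorter. Put $V_j=\sum_{t\in I_j}(y_t^2-\mathbb Ey_t^2)$. Assumption 2 bounds each moment of $y_t$. By (2.1) with $p=p'=4$, we have $\mathbb EV_j^2\le Cg$.

**Step 1: one event for all directions.** Let $0\le t\le n$, and let $\xi$ be a monomial of degree at most 6 in the coordinates of $Y_t,\dots,Y_n$. Apply (2.1) to $\xi$ and the sign of $\mathbb E[\xi\mid\mathcal G_{t-g}]-\mathbb E\xi$. This gives
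$$\mathbb E\big|\mathbb E[\xi\mid\mathcal G_{t-g}]-\mathbb E\xi\big|\le C\alpha(g)^{1/2}.$$
The number of pairs $(t,\xi)$ is bounded by a fixed power of $dT$. So is the sum of the absolute coefficients of each of the polynomials $V_j$, $V_j^2$ and $y_t^6$, uniformly in $v$. By taking $C_2$ large, we make $\alpha(g)$ smaller than any prescribed power of $1/(dT)$.

Markov's inequality and a union bound over $(t,\xi)$ now give an event $\mathcal E$ of probability at least $1-T^{-2}$ on which, for all unit vectors $v$ and all $j$ and $t$,
$$\big|\mathbb E[V_j\mid\mathcal G_{(j-2)g}]\big|\le\frac1n,\qquad\mathbb E[V_j^2\mid\mathcal G_{(j-2)g}]\le Cg,\qquad\mathbb E[y_t^6\mid\mathcal G_{t-g}]\le C. \tag{B.3}$$

**Step 2: moderate values.** Let $\mathcal N$ be the union of $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $2s$. We may take $\log|\mathcal N|\le C\kappa$, and
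$$\|\widehat\Sigma-\Sigma\|_{{\rm op},2s}\le\frac2n\max_{v\in\mathcal N}\Big|\sum_jV_j\Big|.$$
The inequality $e^{\min(x,1)}\le1+x+x^2$ holds for all real $x$. Hence, for either sign and with $j$ restricted to one parity,
$$\mathbb E\exp\sum_j\Big\{\min(\pm\lambda V_j,1)-\mathbb E[\pm\lambda V_j+\lambda^2V_j^2\mid\mathcal G_{(j-2)g}]\Big\}\le1.$$
With probability at least $1-T^{-2}$, the exponent is at most $C\kappa$ for all $v\in\mathcal N$, both signs and both parities. On $\mathcal E$, the conditional expectations add up to at most $C(1+\lambda^2n)\le C\kappa$. On the intersection of these events,
$$\sum_j\min(\pm V_j,1/\lambda)\le C\lambda n\quad\text{for all }v\in\mathcal N. \tag{B.4}$$
Since $-V_j\le Cg\le1/\lambda$, this already bounds $-\sum_jV_j$.

**Step 3: large values.** Put $B=1/(\lambda g)$ and $\varphi(y)=(|y|-\sqrt B/2)_+$. Then
$$\sum_j(V_j-1/\lambda)_+\le\sum_t(y_t^2-B)_+\le4\sum_t\varphi(y_t)^2,\qquad\varphi(y)^2\le\frac{16y^6}{B^2}.$$
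On each residue class of $t$ modulo $g$, apply Theorem 3.2 with $\varepsilon=1$ and $x=3\ell$. We use the vectors $b^{-1}Y_t\mathbf 1\{\|Y_t\|_\infty\le b\}$, the direction $v/\sqrt{2s}$, and the function $y\mapsto\varphi(b\sqrt{2s}\,y)/(b\sqrt{2s})$.

The truncation can only decrease the conditional expectations, since $\varphi(0)=0$. By Assumption 2, it changes no observation with probability at least $1-T^{-2}$. Thus, with probability at least $1-CT^{-2}$, every $v\in\mathcal N$ satisfies
$$\sum_t\varphi(y_t)^2\le\frac{32}{B^2}\sum_t\mathbb E[y_t^6\mid\mathcal G_{t-g}]+Cgsb^2\ell^3\le Cn\lambda^2g^2+Cgsb^2\ell^3\le C\lambda n.$$
Here we used (B.3) and then (B.2). Together with (B.4), this gives $\|\widehat\Sigma-\Sigma\|_{{\rm op},2s}\le C\lambda$.

**Step 4: summing over lags.** A union bound over $h$ shows that, with probability at least $1-C/T$,
$$\sum_{|h|\le M}\|\widehat R_h-R_h\|_{{\rm op},s}\le CM^{3/2}\sqrt{\kappa/T}.$$
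Finally, (2.1) gives
$$\|R_h\|_2\le C\exp(-c_1|h|^{\gamma_1}/2). \tag{B.5}$$
The lags $|h|>M$ therefore contribute at most $Ce^{-cM^{\gamma_1}}$. □

## C Proof of Theorem 3.3

### C.1 Upper Bound

Keep $Y_t$, $\mathcal G_t$, $\Sigma$ and $n$ as in Appendix B, and take $g$ as in the theorem. Note that $\|\Sigma\|_2\le2$. Put
$$D_t=\mathbb E[Y_tY_t^\top\mid\mathcal G_{t-g}]-\Sigma,\qquad\overline D=\frac1n\sum_{t=1}^nD_t.$$
The entries of $D_0$ are $\mathcal G_{-g}$-measurable and bounded by 2. For $m\ge0$, the tower property and the monotonicity of $u\bar\psi(u)$ give
$$|\mathbb E[D_{0,ij}D_{m,ij}]|\le2\,\mathbb E\big|\mathbb E[D_{m,ij}\mid\mathcal G_{-g}]\big|\le2\bar\psi(g+m)\le\frac{4sg}{d^2(g+m)}.$$
Summing over the $4d^2$ entries and over $m<n$, we obtain $\mathbb E\|\overline D\|_{\rm F}^2\le Csg\log T/n$.

Now apply Theorem 3.2 to each residue class modulo $g$, with $\varphi(y)=y$ and $\varepsilon=\sqrt{sgL/n}\le1$. Since $\log(e/\varepsilon)\le C\log T$, there are random variables $W_1,\dots,W_g\ge0$ with $\mathbb EW_j\le CL/\varepsilon$ such that, for all $v$,
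$$|v^\top(\widehat\Sigma-\Sigma-\overline D)v|\le\varepsilon\,v^\top(\Sigma+\overline D)v+\frac{\|v\|_1^2}n\sum_{j=1}^gW_j.$$
Consequently,
$$\mathbb E\|\widehat\Sigma-\Sigma\|_{{\rm op},2s}\le2\varepsilon+2\,\mathbb E\|\overline D\|_{\rm F}+\frac{CsgL}{\varepsilon n}\le C\sqrt{\frac{sgL}n}.$$
Use (B.1) and sum over $|h|\le M$. □

### C.2 Lower Bound

Let $r$ be the largest even integer not exceeding $s$. Draw a uniform set $J$ of $r$ coordinates and a uniform sign vector $\xi\in\{\pm1\}^J$. Partition $\mathbb Z$ into blocks of length $g$ with a uniform random offset. Declare each block *active*, independently, with probability $1/r$.

Given these choices, generate the $X_t$ independently. The coordinates outside $J$ are independent fair signs. For $i\in J$, put $X_{t,i}=\xi_iw_{t,i}$. In an active block, $w_t=\pm(1,\dots,1)$ with a fair sign. In an inactive block, $w_t$ is uniform among the sign vectors with sum zero.

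This series is stationary, and $X_t$ is uniform on the cube because $\xi$ is uniform. The $X_t$ are conditionally independent and symmetric, so $S(\omega)=\mathbb E\widehat S_M(\omega)=I$.

To bound $\psi$, we may enlarge $\mathcal F_0$ by $J$, $\xi$, the offset, and the states of the blocks up to the one containing time $0$. Products at distinct future times still have conditional mean zero, and squares are constant. Only the products $X_{t,i}X_{t,j}$ with distinct $i,j\in J$ remain.

The mean of $w_{t,i}w_{t,j}$ is $1$ in an active block and $-1/(r-1)$ in an inactive one. Averaged over the state of the block, this quantity has mean zero and mean absolute value $2/r$. Hence $\psi(u)=0$ for $u\ge g$, while for $u<g$,
$$\psi(u)\le\frac{r(r-1)}{d(d-1)}\cdot\frac2r\le\frac{2s}{d^2}<\bar\psi(u).$$
The series therefore belongs to $\mathcal W(\bar\psi)$.

Let $v=\xi/\sqrt r$, extended by zeros. Then $(v^\top X_t)^2$ equals $r$ in active blocks and $0$ elsewhere. Let $m_j\le g$ be the number of observations in block $j$, and let $\beta_j$ indicate that it is active. Then
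$$F:=v^\top(\widehat R_0-I)v=\frac r{T+1}\sum_jm_j(\beta_j-1/r).$$
Condition on the offset. Since $T\ge2g$, at least a third of the observations lie in complete blocks, so $\mathbb EF^2\ge crg/T$. The summands are independent, centered and bounded by $rg/T\le1$. Thus
$$\mathbb EF^4\le3(\mathbb EF^2)^2+(rg/T)^2\,\mathbb EF^2\le C(\mathbb EF^2)^2.$$
Hölder's inequality gives $\mathbb E|F|\ge c\sqrt{sg/T}$. Finally, $\widehat R_0-I=\int_0^1(\widehat S_M(\omega)-I)\,d\omega$, so $\sup_\omega\|\widehat S_M(\omega)-I\|_{{\rm op},s}\ge|F|$. □

## D Proof of Theorem 4.1

By Theorem 3.1, with probability at least $1-C/T$,
$$\sup_\omega\|\widehat S_M(\omega)-S(\omega)\|_{{\rm op},3k}\le\eta:=C(\log T)^{3/(2\gamma_1)}\sqrt{s\ell/T}.$$
We work on this event. The condition on $T$ makes $\sqrt q\,\eta$ as small as we wish. By (B.5), $\|S(\omega)\|_2\le\Lambda$ for a constant $\Lambda$, and $S$ is Lipschitz in the spectral norm.

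**The start.** For any projection $P$ of rank $q$, we have the curvature bound (see Vu and Lei, 2013)
$${\rm tr}\{S(\Pi-P)\}\ge\frac\delta2\big[{\rm tr}\{\Pi(I-P)\}+{\rm tr}\{(I-\Pi)P\}\big]=\frac\delta2\|\Pi-P\|_{\rm F}^2.$$
It follows by subtracting $(\lambda_q+\lambda_{q+1})I/2$ from $S$. Let $P=UU^\dagger$ be a maximizer in (i). Then the left side is at most ${\rm tr}\{(\widehat S_M-S)(P-\Pi)\}\le\eta\sqrt{2q}\,\|P-\Pi\|_{\rm F}$. Hence $\|P-\Pi(0)\|_{\rm F}\le C\sqrt q\,\eta$, which proves (i). The same argument, with $S(\omega')$ in place of $\widehat S_M$, gives
$$\|\Pi(\omega)-\Pi(\omega')\|_{\rm F}\le C\sqrt q\,|\omega-\omega'|. \tag{D.1}$$

**One step.** Fix a frequency and a $k$-sparse frame $U$. Put
$$\theta=\|(I-\Pi)U\|_{\rm F}=\|UU^\dagger-\Pi\|_{\rm F}/\sqrt2,$$
and assume $\theta\le\theta_0$. Let $V=\widehat S_MU$, let $K$ be the set of retained rows, and let $J$ be the support of $\Pi$. Write $V_A$ for $V$ with the rows outside $A$ set to zero.

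Restriction to $K\cup J$ commutes with $\Pi$. Therefore
$$\|(I-\Pi)V_{K\cup J}\|_{\rm F}\le e:=\lambda_{q+1}\theta+\sqrt q\,\eta,\qquad\sigma_{\min}(V_{K\cup J})\ge\lambda_q\sqrt{1-\theta^2}-\eta.$$
No discarded row is longer than a retained one. Hence $\|V_{J\setminus K}\|_{\rm F}\le\zeta\|V_{K\setminus J}\|_{\rm F}\le\zeta e$, where $\zeta=\sqrt{s/(k-s)}$, or $\zeta=0$ if $k=d$. The new frame thus has error
$$\theta'\le\frac{(1+\zeta)e}{\lambda_q\sqrt{1-\theta^2}-\eta-\zeta e}.$$
We have $\lambda_q\ge\delta$ and $\lambda_{q+1}/\lambda_q\le1-\delta/\Lambda$. For small $\theta_0$ and large $C_1$, it follows that
$$\theta'\le\rho\theta+C\sqrt q\,\eta,\qquad\rho=1-\delta/(2\Lambda).$$

**The chain.** The initial steps reduce $\theta$ to $C\sqrt q\,\eta$. By (D.1), moving to the next grid point adds at most $C\sqrt q/N\le C\sqrt q\,\eta$, and the next step contracts the error again. By induction, $\theta\le C\sqrt q\,\eta\le\theta_0$ along the whole grid. Inequality (D.1) extends this bound to every $\omega$. Finally,
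$${\rm tr}\{S(\Pi-\widehat U\widehat U^\dagger)\}\le\Lambda\,{\rm tr}\{\Pi(I-\widehat U\widehat U^\dagger)\}=\Lambda\theta^2.$$
Integrating over $\omega$ proves (ii). □
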